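\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Pen}{\mathcal{P}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\re}{Re}

\title{Function and derivative approximation by shallow neural networks\\ in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

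\begin{document}
\maketitle

\begin{abstract}
We study the cost of recovering a function and its derivatives on $(0,1)^d$ from noisy data when the result has to be a shallow ReLU$^k$ network. We assume that the function lies in the unit ball of the extended Barron space, that the noise is arbitrary with $L^2$ norm at most $\delta$, and that the data can be evaluated at chosen points. For each fixed $k\ge1$ we give a randomized algorithm in the real-number model that uses polynomially many evaluations and $d^2\log(2d)\,\delta^{-C}+\delta^{-C\log(1/\delta)}$ operations. It returns a network with one hidden layer of at most $\delta^{-C\log(1/\delta)}$ neurons. With probability at least $0.9$, the $H^m$ error has the optimal order $\delta^{1-m/(k+1/2)}$ for all $0\le m\le k$. No constant depends on $d$. The main tool is a polynomial-time procedure that locates, up to a logarithmic radius, the frequencies of the plane waves that correlate with the data. In contrast, for $k\ge2$ it is NP-hard under randomized reductions to minimize the Tikhonov functional with extended Barron penalty and parameter $\delta^2$ to accuracy $\delta^6$, even when the width is unrestricted.
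\end{abstract}

\section{Introduction}

We consider the recovery of a function $f$ and its derivatives on the cube $\Omega=(0,1)^d$ from data $f^\delta$ with
\begin{equation}\label{eq:noise}
\|f-f^\delta\|_{L^2(\Omega)}\le\delta .
\end{equation}
Nothing else is assumed about the noise. The reconstruction is required to be a shallow network
\begin{equation}\label{eq:net}
g(x)=\sum_{i=1}^n a_i\,\sigma_k(w_i\cdot x+b_i),\qquad \sigma_k(z)=(\max\{0,z\})^k,
\end{equation}
where $k\ge 1$ is a fixed integer, $w_i\in\R^d$ and $a_i,b_i\in\R$.

Such networks approximate functions of bounded Barron norm at a rate that does not deteriorate with $d$ \cite{Barron,EMW}. Their use in regularization was analyzed by Burger and Neubauer \cite{BN}, who penalized a Sobolev norm. Li, Lu, Math\'e and Pereverzev \cite{LLMP} penalized the parameters instead:
\begin{equation}\label{eq:tik}
J_\lambda(g)=\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\,\Pen(g)^2,\qquad
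\Pen(g)=\sum_{i=1}^n|a_i|\,(\|w_i\|_1+|b_i|)^k .
\end{equation}
Li and Lu \cite{LL} traced the dimension through this scheme. For $f$ in the extended Barron space, they bound the $H^m$ error of a minimizer by a power of $d$ times $(\delta+n^{-1/2})^{(k-m)/k}$, and they conclude that numerical differentiation escapes the curse of dimensionality. Related schemes are studied in \cite{LM,LZ,WZZ}.

That conclusion concerns the error of a global minimizer of a nonconvex functional. It leaves open what it costs to find an accurate network. One can replace every weight vector by a sparse one and solve a convex problem over all the resulting neurons, but there are $d^{\mathrm{poly}(1/\delta)}$ of them. For Gaussian inputs and arbitrary noise, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ} use chosen evaluations to compete with networks of $n$ ReLUs, up to excess error $\eps$, in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(n/\eps)}$. The polynomial-time methods known to us that return a shallow network need further assumptions. Chen, Klivans and Meka \cite{CKM} use exact values of a finite network. Liu \cite{Liu} assumes finitely many separated directions and noise that is uniformly small in terms of their number and separation. The algorithms of \cite{DDWZ,Zheng} treat positive combinations of ReLUs under Gaussian inputs. For the whole Barron ball under \eqref{eq:noise}, we know of no earlier method that returns a shallow network at a cost below an exponential of a power of $1/\delta$.

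We show that quasi-polynomial cost suffices when $f^\delta$ can be evaluated at chosen points. For $f$ in the unit ball of the extended Barron space, Theorem~\ref{thm:main} gives a randomized real-number algorithm with
\[
d^2\log(2d)\,\delta^{-C}+\delta^{-C\log(1/\delta)}
\]
operations. It returns a network \eqref{eq:net} with $n\le\delta^{-C\log(1/\delta)}$ that satisfies, with probability at least $0.9$,
\begin{equation}\label{eq:rate}
\|f-g\|_{H^m(\Omega)}\le C\,\delta^{1-\frac{m}{k+1/2}},\qquad 0\le m\le k .
\end{equation}
Here $C$ depends only on $k$. The order in \eqref{eq:rate} is optimal, and it yields convergence also for $m=k$. The network is not obtained by minimizing \eqref{eq:tik}. Indeed, Theorem~\ref{thm:hard} shows that for $k\ge2$ and $\lambda=\delta^2$, minimizing \eqref{eq:tik} to accuracy $\delta^6$ is NP-hard under randomized reductions. Whether polynomial cost is possible with a shallow output remains open.

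The difficulty is to find the directions $w_i$. A Barron function is a superposition of plane waves, but their frequencies do not lie on an orthogonal lattice. Searching for a frequency coordinate by coordinate, as in \cite{GL,KM}, therefore accumulates an error in each coordinate. Our main step, Theorem~\ref{thm:list}, bounds the total error by a logarithm. We sample the Fourier spectrum of a compressed copy of the data one coordinate at a time, and we read the frequency from the \emph{conditional distributions} met along the way. A plane wave is then nearly a combination of waves whose frequencies differ from this estimate in only logarithmically many coordinates.

Several ingredients are borrowed. The closest work in method is that of Bakshi et al.\ \cite{Bakshi}, who find a nearly best product approximation of a quantum state on $d$ qubits in time $d^{\mathrm{poly}(1/\eps)}$. They also expand around an approximate product state, and they compress by nested subspaces. Our compression step combines that construction, which is a form of the tensor train algorithm \cite{Ose}, with the paired evaluations of \cite{GL,KM}. We claim no novelty for it. Sequential sampling of tensor trains is known from \cite{FV}, and our analysis of it uses Hellinger affinities in the manner of Kakutani \cite{Kak}. The outer iteration is the relaxed greedy method of Jones and Barron \cite{Jones,Barron}. Hardness results for training on finite samples appear in \cite{Bach,GKMR}, and \cite{DKKTZ} gives a conditional one for fitting a single ReLU from evaluations.

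Section~\ref{se:overview} fixes the norm and the cost model. Section~\ref{se:rel} relates the Barron norm to Sobolev norms and plane waves, and Section~\ref{se:locate} locates the frequencies. Section~\ref{se:reg} proves the error, cost and hardness results.

\section{Overview of the network norm and the cost model}\label{se:overview}

Throughout, $\ell=k+1$ and $s=k+\frac12$. The letters $C$ and $c$ denote positive constants that depend only on $k$. We write $\|\cdot\|$ for the $L^2$ norm, and
\[
\langle u,v\rangle=\int u\bar v,\qquad \|v\|_{H^m}^2=\sum_{|\alpha|\le m}\|\partial^\alpha v\|^2,\qquad e_\xi(x)=\e^{\ii\xi\cdot x}.
\]
There are at most $(d+1)^\ell$ multi-indices with $|\alpha|\le\ell$.

\subsection{Extended Barron norm}

\begin{definition}
The set $\B$ consists of the functions
\begin{equation}\label{eq:rep}
f(x)=\int_{\|w\|_1+|b|\le1}\sigma_k(w\cdot x+b)\di\mu(w,b),\qquad x\in\Omega,
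\end{equation}
where $\mu$ is a signed measure of total variation at most $1$.
\end{definition}

By the homogeneity of $\sigma_k$, this is the closed unit ball of the extended Barron space $B_1^k(\Omega)$ of \cite{LLMP,LL}. It contains every network with $\Pen(g)\le1$. Every $f\in\B$ satisfies $|f|\le1$, so clipping the data to $[-1,1]$ does not increase the noise.

\subsection{Cost model}

The data are a fixed Borel function $f^\delta:\Omega\to\R$. An algorithm knows $k$, $d$ and $\delta$, and it may evaluate $f^\delta$ at points of its choice. Arithmetic operations, comparisons, elementary functions and uniform random numbers have unit cost. Diagonalizing a Hermitian matrix of order $D$ costs $O(D^3)$. Weight vectors are stored by their nonzero entries. We do not analyze rounding errors. The hardness result is stated in the Turing model.

\section{Relationships among network norms, Sobolev norms and plane waves}\label{se:rel}

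\subsection{Relationship to the Sobolev norms}

The interpolation inequality in \cite[Lemma~5.1]{LL} carries a power of $d$. For $L^2$ norms on the cube, this factor can be dropped.

\begin{lemma}\label{lem:interp}
For $v\in H^\ell(\Omega)$ and $0\le m\le\ell$, we have $\|v\|_{H^m}\le C\|v\|^{1-m/\ell}\|v\|_{H^\ell}^{m/\ell}$.
\end{lemma}

\begin{proof}
Let $L$ be the nonnegative self-adjoint operator on $L^2(0,1)$ with domain $H^2(0,1)$ and $\|L\phi\|^2=\|\phi'\|^2+\|\phi''\|^2$. Its kernel consists of the constants, and $L\ge1$ on their orthogonal complement by Poincar\'e's inequality. The domain of $L^{1/2}$ is $[L^2,H^2]_{1/2}=H^1(0,1)$, with equivalent norms \cite[Chapter~1]{Lions}. After subtracting the mean of $\phi$, we see that $\|L^{1/2}\phi\|$ and $\|\phi'\|$ are comparable.

Let $L_j$ act in the variable $x_j$. These operators commute, so
\[
\Big\|\sum_jL_jv\Big\|^2=\sum_j\|L_jv\|^2+\sum_{i\ne j}\|L_i^{1/2}L_j^{1/2}v\|^2\le C\|v\|_{H^2}^2 .
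\]
Here the one-dimensional comparison was applied twice to each mixed term. Since $\sum_j\|\partial_jv\|^2\le C\langle\sum_jL_jv,v\rangle$, it follows that $\|v\|_{H^1}^2\le C\|v\|\,\|v\|_{H^2}$.

Apply this to $\partial^\alpha v$, sum over $|\alpha|\le m-1$, and use the Cauchy--Schwarz inequality. A multi-index of order at most $m+1$ splits into two summands in at most $2^{m+1}$ ways. Hence
\[
\|v\|_{H^m}^2\le C\|v\|_{H^{m-1}}\|v\|_{H^{m+1}},\qquad 1\le m\le k.
\]
For $v\neq0$, the sequence $\log\|v\|_{H^m}+Cm^2$, $0\le m\le\ell$, is therefore convex. This proves the claim.
\end{proof}

\subsection{Relationship to plane waves}

\begin{lemma}\label{lem:band}
There is $C_0=C_0(k)\ge1$ with the following property. For $f\in\B$ and $0<h\le1$ there is a function $f_h=\int e_\xi\di\nu(\xi)$, where $\nu$ is a complex measure on $[-1/h,1/h]^d$ of total variation at most $C_0$, such that
\[
\|f-f_h\|_{H^m}\le Ch^{s-m}\quad(0\le m\le k),\qquad \|f_h\|_{H^\ell}\le Ch^{-1/2}.
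\]
\end{lemma}

\begin{proof}
It suffices to treat one neuron $f(x)=\sigma_k(w\cdot x+b)$ and to integrate against $\mu$. If $w=0$, take $f_h=f$. Otherwise let $\varrho=\|w\|_2\in(0,1]$.

Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and put $\Sigma=\chi\sigma_k$. Since $\Sigma^{(k+1)}$ is a finite measure, $|\widehat\Sigma(t)|\le C(1+|t|)^{-k-1}$. Define
\[
\Sigma_T(z)=\frac1{2\pi}\int_{-T}^T\widehat\Sigma(t)\e^{\ii tz}\di t,\qquad T=\frac1{h\varrho},\qquad f_h(x)=\Sigma_T(w\cdot x+b).
\]
The function $\widehat\Sigma$ is integrable and $\|tw\|_\infty\le1/h$ for $|t|\le T$, so $f_h$ has the required form. By Plancherel's theorem,
\[
\|(\Sigma-\Sigma_T)^{(m)}\|_{L^2(\R)}^2\le CT^{2m-2s}\quad(m\le k),\qquad \|\Sigma_T^{(\ell)}\|_{L^2(\R)}^2\le CT .
\]
For $x$ uniform on $\Omega$, the density of $w\cdot x$ is at most $\sqrt2/\varrho$ by Ball's cube slicing theorem \cite{Ball}. Also $\sum_{|\alpha|=m}w^{2\alpha}\le\varrho^{2m}$. Consequently
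\[
\sum_{|\alpha|=m}\|\partial^\alpha(f-f_h)\|^2\le C\varrho^{2k}h^{2s-2m},\qquad
\sum_{|\alpha|=\ell}\|\partial^\alpha f_h\|^2\le C\varrho^{2k}h^{-1}.
\]
Together with $\|f\|_{H^k}\le C$, these give both estimates.
\end{proof}

\begin{corollary}\label{cor:stab}
Let $f\in\B$, $0<\delta\le1$, $h=\delta^{1/s}$ and $A\ge1$. If $\|g-f\|\le A\delta$ and $\|g\|_{H^\ell}\le Ah^{-1/2}$, then $\|g-f\|_{H^m}\le CA\delta^{1-m/s}$ for $0\le m\le k$.
\end{corollary}

\begin{proof}
We have $\|g-f_h\|\le CAh^s$ and $\|g-f_h\|_{H^\ell}\le CAh^{s-\ell}$. Lemma~\ref{lem:interp} gives $\|g-f_h\|_{H^m}\le CAh^{s-m}$. Add the bound for $f-f_h$.
\end{proof}

\subsection{Relationship between nearby plane waves}

We measure the separation of two frequencies by
\[
\sep(\xi,\eta)=\sum_{j=1}^d\min\{1,|\xi_j-\eta_j|^2\}.
\]
Frequencies of small separation may differ in every coordinate. The next lemma shows that it is enough to change a few coordinates at a time.

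\begin{lemma}\label{lem:expand}
Let $R\ge1$, let $\xi,\eta\in[-R,R]^d$ satisfy $\sep(\xi,\eta)\le M$, and let $q\ge\ell$ be an integer. For $T\subset\{1,\dots,d\}$, let $\zeta^T$ agree with $\xi$ on $T$ and with $\eta$ elsewhere. There are coefficients $c_T$ with $\sum_{|T|\le q}|c_T|\le(2d+1)^q$ and
\[
\Big\|e_\xi-\sum_{|T|\le q}c_Te_{\zeta^T}\Big\|_{H^\ell}^2\le\big(18(d+1)R^2\big)^\ell\,\e^M\,2^{-q}.
\]
\end{lemma}

\begin{proof}
Write $\e^{\ii(\xi_j-\eta_j)x_j}=m_j+r_j(x_j)$, where $m_j$ is the mean over $(0,1)$. The variance $p_j=\|r_j\|^2=1-|m_j|^2$ is at most $\min\{1,|\xi_j-\eta_j|^2\}$. We have the orthogonal expansion
\[
e_{\xi-\eta}=\sum_SY_S,\qquad Y_S=\prod_{j\in S}r_j\prod_{j\notin S}m_j,\qquad \|Y_S\|^2=\prod_{j\in S}p_j\prod_{j\notin S}(1-p_j).
\]
The function $e_\eta Y_S$ is a combination of the waves $e_{\zeta^T}$, $T\subset S$, with coefficients of modulus at most $1$. We take $e_\eta\sum_{|S|\le q}Y_S$ as the approximation. Its coefficient sum is at most $\sum_{i\le q}(2d)^i\le(2d+1)^q$.

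The remainder is $e_\eta Y$ with $Y=\sum_{|S|>q}Y_S$, and
\[
\|Y\|^2\le2^{-q}\sum_S2^{|S|}\|Y_S\|^2=2^{-q}\prod_j(1+p_j)\le2^{-q}\e^M .
\]
Let $|\alpha|\le\ell$, and let $A$ be the support of $\alpha$. Only sets $S\supset A$ contribute to $\partial^\alpha Y$. Thus $\partial^\alpha Y$ equals $\prod_{j\in A}r_j^{(\alpha_j)}$ times the analogous remainder in the other variables, with $q-|A|$ in place of $q$. Hence $\|\partial^\alpha Y\|^2\le(2R)^{2|\alpha|}2^{\ell-q}\e^M$. Leibniz's rule gives $\|\partial^\alpha(e_\eta Y)\|^2\le(3R)^{2\ell}2^{\ell-q}\e^M$. Summing over $\alpha$ ends the proof.
\end{proof}

\section{Locating the frequencies of the data}\label{se:locate}

In this section $v:\Omega\to\CC$ is a Borel function that can be evaluated, with $\|v\|\le1$ and $|v|\le B$ for a known $B\ge1$. We take $\eps,\beta\in(0,1)$. The space $U\subset L^2(0,1)$ consists of the complex step functions on $N$ equal cells.

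\subsection{Compression}

We use nested spaces
\begin{equation}\label{eq:nested}
V_0=\CC,\qquad W_j=V_{j-1}\otimes U\quad(1\le j\le d),\qquad V_j\subset W_j\quad(1\le j<d).
\end{equation}
Elements of $W_j$ are functions of $x_1,\dots,x_j$. An orthonormal basis of $V_j$ is stored by its coefficients in the product basis of $W_j$, so its values at a point can be computed recursively.

\begin{lemma}\label{lem:compress}
At cost polynomial in $d,N,B,1/\eps,1/\beta$ one can compute spaces \eqref{eq:nested} with $\dim V_j\le3d^2/\eps^2$ and a function $t\in W_d$ such that, with probability at least $1-\beta$,
\[
\|t-\Pi v\|\le\eps\qquad\text{and}\qquad|\langle v-\Pi v,\,g_1\otimes\dots\otimes g_d\rangle|\le\eps
\]
for all unit vectors $g_1,\dots,g_d\in U$. Here $\Pi$ is the orthogonal projection onto $W_d$.
\end{lemma}

\begin{proof}
Put $\kappa=\eps^2/(3d^2)$. Suppose that $j<d$ and that $V_{j-1}$ is known. Split $x=(y,z)$ with $y\in(0,1)^j$, and let $\Phi(y)\in\CC^D$ list the orthonormal basis of $W_j$, where $D\le N/\kappa$. Define
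\[
G=\int c(z)c(z)^*\di z,\qquad c(z)=\int v(y,z)\overline{\Phi(y)}\di y .
\]
This matrix represents the form $\phi\mapsto\int|\int v(y,z)\overline{\phi(y)}\di y|^2\di z$ on $W_j$. It is positive semidefinite, and its trace is at most $1$ by Bessel's inequality. For independent uniform $y,y',z$, the matrix
\[
v(y,z)\,\overline{v(y',z)}\;\overline{\Phi(y)}\,\Phi(y')^{\mathsf T}
\]
has mean $G$ and mean squared Frobenius norm at most $B^4D^2$. Let $\widetilde G$ be the Hermitian part of the average of $\lceil dB^4D^2/(\beta\kappa^2)\rceil$ independent copies. With probability at least $1-\beta/d$, it is within $\kappa$ of $G$ in operator norm.

Let $V_j$ be spanned by the eigenvectors of $\widetilde G$ with eigenvalue above $2\kappa$. On the event just described, the form $G$ is at least $\kappa$ on unit vectors of $V_j$, so $\dim V_j\le1/\kappa$. It is at most $3\kappa$ on unit vectors of $W_j\ominus V_j$. If the dimension bound fails, we set $V_j=\{0\}$.

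Finally, estimate the coefficients of $\Pi v$ by averaging $v(x)\overline{\Phi(x)}$, where $\Phi$ now lists the basis of $W_d$. Polynomially many samples give $\|t-\Pi v\|\le\eps$ with probability at least $1-\beta/d$.

Let $g=g_1\otimes\dots\otimes g_d$. Starting from $\phi_0=1$, decompose $\phi_{j-1}\otimes g_j=\phi_j+\psi_j$ with $\phi_j\in V_j$ and $\psi_j\in W_j\ominus V_j$. All these vectors have norm at most $1$, and
\[
g=\phi_{d-1}\otimes g_d+\sum_{j<d}\psi_j\otimes g_{j+1}\otimes\dots\otimes g_d .
\]
The first term lies in $W_d$, and the others are orthogonal to $W_d$. By the Cauchy--Schwarz inequality in $z$, each of the others has inner product at most $\sqrt{3\kappa}$ in modulus with $v$. Therefore $|\langle v-\Pi v,g\rangle|=|\langle v,g-\Pi g\rangle|\le d\sqrt{3\kappa}=\eps$.
\end{proof}

\subsection{Sequential sampling}

A distribution that overlaps only slightly with a product distribution can have quite different marginals. Its conditional distributions, however, reveal the factors along a set of sample paths that is not too small.

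\begin{lemma}\label{lem:chain}
Let $\mathcal A$ be a finite set. Let $P$ and $Q=Q_1\otimes\dots\otimes Q_d$ be probability distributions on $\mathcal A^d$ with $\sum_a\sqrt{P(a)Q(a)}\ge\theta>0$. Draw $a$ from $P$, and let $P_j$ be the conditional distribution of $a_j$ given $a_{j+1},\dots,a_d$. With probability at least $\theta^2/4$,
\[
\sum_{j=1}^d\|P_j-Q_j\|_1^2\le8\log(2/\theta).
\]
\end{lemma}

\begin{proof}
Put $A_j=\sum_{b\in\mathcal A}\sqrt{P_j(b)Q_j(b)}$, which depends only on $a_{j+1},\dots,a_d$. When $P(a)Q(a)>0$, all $A_j$ are positive and
\[
\sqrt{P(a)Q(a)}=Z(a)\prod_jA_j,\qquad Z(a)=\prod_j\frac{\sqrt{P_j(a_j)Q_j(a_j)}}{A_j}.
\]
Set $Z(a)=0$ otherwise. Summing first over $a_1$, then over $a_2$, and so on, gives $\sum_aZ(a)\le1$.

Let $\mathcal E$ be the event $\prod_jA_j\ge\theta/2$. Its complement contributes at most $\theta/2$ to $\sum_a\sqrt{P(a)Q(a)}$. Hence
\[
\theta/2\le\sum_{a\in\mathcal E}\sqrt{P(a)Q(a)}\le\sqrt{P(\mathcal E)}.
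\]
On $\mathcal E$ we have $\sum_j(1-A_j)\le-\sum_j\log A_j\le\log(2/\theta)$. Finally, the Cauchy--Schwarz inequality gives $\|P_j-Q_j\|_1^2\le4\|\sqrt{P_j}-\sqrt{Q_j}\|_2^2=8(1-A_j)$.
\end{proof}

For $\gamma\in\R$, let $\tilde e_\gamma(x)=\e^{\ii\gamma\lfloor Nx\rfloor/N}$, which is a unit vector in $U$. For $\xi\in[-R,R]^d$, let $\tilde e_\xi=\bigotimes_j\tilde e_{\xi_j}$. Then
\begin{equation}\label{eq:step}
|\tilde e_\xi-e_\xi|\le dR/N\quad\text{on }\Omega.
\end{equation}

\begin{theorem}\label{thm:list}
Let $R\ge1$, and let $\Gamma\subset[-R,R]$ be finite and nonempty. At cost polynomial in $d,R,|\Gamma|,B,1/\eps,1/\beta$ one can compute a list $\mathcal L\subset\Gamma^d$ with the following property. With probability at least $1-\beta$, every $\xi\in\Gamma^d$ with $|\langle v,e_\xi\rangle|\ge\eps$ satisfies
\[
\sep(\xi,\eta)\le800\log(8/\eps)\qquad\text{for some }\eta\in\mathcal L .
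\]
\end{theorem}

\begin{proof}
Let $N$ be the least even integer with $N\ge4dR/\eps$. Apply Lemma~\ref{lem:compress} with accuracy $\eps/8$ and failure probability $\beta/2$, and suppose that it succeeds. Then $\|t\|\le2$, and by \eqref{eq:step} every $\xi$ under consideration satisfies $|\langle t,\tilde e_\xi\rangle|\ge\eps/2$. If $t=0$, return the empty list. Otherwise normalize $t$, so that
\begin{equation}\label{eq:overlap}
\|t\|=1,\qquad|\langle t,\tilde e_\xi\rangle|\ge\eps/4 .
\end{equation}

\emph{One variable.} Let $\mathcal A=\{0,\dots,2N-1\}$ and $\varphi_a=\tilde e_{\pi a}/\sqrt2$. The discrete Fourier transform of length $2N$ shows that
\begin{equation}\label{eq:frame}
\sum_{a\in\mathcal A}|\langle\phi,\varphi_a\rangle|^2=\|\phi\|^2\qquad(\phi\in U).
\end{equation}
Hence
\[
Q_\gamma(a)=|\langle\tilde e_\gamma,\varphi_a\rangle|^2=\frac1{2N^2}\sum_{b,b'=0}^{N-1}\e^{\ii(\gamma-\pi a)(b-b')/N}
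\]
is a probability distribution on $\mathcal A$. For integers $0\le r\le N/2$,
\[
\sum_aQ_\gamma(a)\e^{\ii\pi ar/N}=(1-r/N)\,\e^{\ii\gamma r/N}.
\]
Let $\gamma,\gamma'\in\Gamma$ and $\Delta=|\gamma-\gamma'|$, so that $\Delta\le N$. The last identity gives $\|Q_\gamma-Q_{\gamma'}\|_1\ge|\sin(\Delta r/(2N))|$. If $\Delta\le2$, take $r=N/2$. Otherwise take $r=\lfloor N/\Delta\rfloor$, for which $\Delta r/N\in[\frac12,1]$. In both cases
\begin{equation}\label{eq:inject}
\|Q_\gamma-Q_{\gamma'}\|_1\ge\tfrac15\min\{1,|\gamma-\gamma'|\}.
\end{equation}

\emph{One draw.} By \eqref{eq:frame}, the formula $P(a)=|\langle t,\varphi_{a_1}\otimes\dots\otimes\varphi_{a_d}\rangle|^2$ defines a probability distribution on $\mathcal A^d$. We sample it in the order $j=d,\dots,1$, starting from $t_d=t$. Given $t_j\in W_j$, compute
\[
t_{j,b}=\int_0^1t_j(\cdot,x_j)\overline{\varphi_b(x_j)}\di x_j\in V_{j-1},\qquad P_j(b)=\frac{\|t_{j,b}\|^2}{\|t_j\|^2}\qquad(b\in\mathcal A).
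\]
Draw $a_j$ from $P_j$, and put $t_{j-1}=t_{j,a_j}$. By \eqref{eq:frame} in the first $j$ variables, $\|t_j\|^2$ is the probability of $(a_{j+1},\dots,a_d)$. Thus the $P_j$ are the conditional distributions of $P$. All these computations are matrix products of polynomial size in the stored bases. The draw yields the frequency $\eta$ with
\[
\eta_j\in\mathop{\rm arg\,min}_{\gamma\in\Gamma}\|P_j-Q_\gamma\|_1 .
\]

\emph{Analysis.} Fix $\xi\in\Gamma^d$ satisfying \eqref{eq:overlap}, and let $Q=\bigotimes_jQ_{\xi_j}$. Expanding $\langle t,\tilde e_\xi\rangle$ by the polarized form of \eqref{eq:frame} in all variables gives $\sum_a\sqrt{P(a)Q(a)}\ge\eps/4$. The choice of $\eta_j$ gives $\|Q_{\eta_j}-Q_{\xi_j}\|_1\le2\|P_j-Q_{\xi_j}\|_1$. By \eqref{eq:inject} and Lemma~\ref{lem:chain},
\[
\sep(\xi,\eta)\le100\sum_j\|P_j-Q_{\xi_j}\|_1^2\le800\log(8/\eps)
\]
with probability at least $\eps^2/64$. Let $\mathcal L$ collect the results of $\lceil64\eps^{-2}\log(2|\Gamma|^d/\beta)\rceil$ independent draws. A union bound over $\Gamma^d$ completes the proof.
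\end{proof}

\section{Regularization, error bounds and cost}\label{se:reg}

\subsection{Regularization over plane waves}

We first treat a Tikhonov functional with a Sobolev penalty. No smoothness of the data is assumed.

\begin{proposition}\label{prop:greedy}
Let $u:\Omega\to[-1,1]$ be a Borel function that can be evaluated. Let $R,\Lambda_0\ge1$ and $0<\eps\le\frac14$, and put
\[
\J(g)=\|g-u\|^2+R^{-2\ell}\|g\|_{H^\ell}^2,\qquad \mathsf T=\exp\big(C\log^2(dR\Lambda_0/\eps)\big).
\]
At cost at most $\mathsf T$ one can compute a sum $g=\sum_\zeta c_\zeta e_\zeta$ of at most $\mathsf T$ terms, with $\zeta\in[-R,R]^d$ and $\sum|c_\zeta|\le\mathsf T$, such that with probability at least $0.99$
\[
\J(g)\le\J(F)+8\eps
\]
for every $F=\int_{[-R,R]^d}e_\xi\di\nu(\xi)$ with $\nu$ of total variation at most $\Lambda_0$.
\end{proposition}

\begin{proof}
\emph{Parameters.} Put $A=1+(d+1)^\ell$ and $\eps_1=\eps/(2A\Lambda_0)$. For $\xi,\xi'\in[-R,R]^d$,
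\[
\|e_\xi-e_{\xi'}\|_{H^\ell}\le A^{1/2}(\ell+1)R^\ell\|\xi-\xi'\|_1 .
\]
So there is a grid $\Gamma\subset[-R,R]$, containing $0$ and of size at most $(dR\Lambda_0/\eps)^C$, such that each $e_\xi$ is within $\eps/(3\Lambda_0)$ in $H^\ell$ of a wave with frequency in $\Gamma^d$. Choose $q\le C\log(dR\Lambda_0/\eps)$ so that the $H^\ell$ error in Lemma~\ref{lem:expand}, with $M=800\log(8/\eps_1)$, is also at most $\eps/(3\Lambda_0)$. Set
\[
\Lambda=\Lambda_0(2d+1)^q,\qquad\tau=\frac{\eps}{4A\Lambda^2},\qquad I=\lceil\tau^{-1}\log(1/\eps)\rceil .
\]
We start from $g=0$ and perform $I$ steps. The frequencies of $g$ stay in $\Gamma^d$, and its coefficient sum stays at most $\Lambda$. As long as no randomized subroutine fails, we also maintain $\J(g)\le4$.

\emph{The residual.} For the current $g$, define the linear functional
\[
\Res(\phi)=\langle\phi,u-g\rangle-R^{-2\ell}\langle\phi,g\rangle_{H^\ell}.
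\]
Then $|\Res(\phi)|\le3\|\phi\|_{H^\ell}$, because $\J(g)\le 4$. Moreover
\begin{equation}\label{eq:quad}
\J(g+\phi)=\J(g)-2\re\Res(\phi)+\|\phi\|^2+R^{-2\ell}\|\phi\|_{H^\ell}^2 .
\end{equation}
Consider the functions $v=(u-g)/2$ and $v=R^{-\ell}\partial^\alpha g/2$ for $|\alpha|\le\ell$. There are at most $A$ of them, and each satisfies $\|v\|\le1$ and $|v|\le\Lambda$. Since $|\xi^\alpha|\le R^\ell$,
\begin{equation}\label{eq:split}
|\Res(e_\xi)|\le2\sum_v|\langle v,e_\xi\rangle|\qquad(\xi\in\Gamma^d).
\end{equation}

\emph{The candidates.} Apply Theorem~\ref{thm:list} to each $v$ with threshold $\eps_1$. Let $\Xi$ consist of $0$ and of all points of $\Gamma^d$ that differ from a listed frequency in at most $q$ coordinates. We claim that
\begin{equation}\label{eq:weak}
|\Res(F)|\le\Lambda\max_{\zeta\in\Xi}|\Res(e_\zeta)|+2\eps
\end{equation}
for every admissible $F$.

Let $\xi$ maximize $|\Res(e_\xi)|$ over $\Gamma^d$. The choice of the grid gives $|\Res(F)|\le\Lambda_0|\Res(e_\xi)|+\eps$. If $\Lambda_0|\Res(e_\xi)|\le\eps$, the claim follows. Otherwise \eqref{eq:split} gives $|\langle v,e_\xi\rangle|\ge\eps_1$ for some $v$, so some listed $\eta$ has $\sep(\xi,\eta)\le M$. All the frequencies $\zeta^T$ with $|T|\le q$ in Lemma~\ref{lem:expand} then belong to $\Xi$. Hence
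\[
|\Res(e_\xi)|\le(2d+1)^q\max_{\zeta\in\Xi}|\Res(e_\zeta)|+\eps/\Lambda_0,
\]
and \eqref{eq:weak} follows again.

\emph{The step.} Each $\Res(e_\zeta)$ is the integral of a function that can be evaluated and is bounded by $2A\Lambda$. Estimate it by sampling, within $\eps/(2\Lambda)$, for all $\zeta\in\Xi$. Take the $\zeta$ whose estimate has the largest modulus, and choose $|\omega|=1$ so that $\omega$ times this estimate is nonnegative. By \eqref{eq:weak}, the function $\psi=\Lambda\omega e_\zeta$ satisfies $\re\Res(\psi)\ge\re\Res(F)-3\eps$. Replace $g$ by
\[
g^+=g+\tau(\psi-g).
\]
Identity \eqref{eq:quad} gives $2\re\Res(F-g)\ge\J(g)-\J(F)$. For $\phi=\tau(\psi-g)$, the last two terms of \eqref{eq:quad} sum to at most $4A\Lambda^2\tau^2=\tau\eps$. Therefore
\[
\J(g^+)\le(1-\tau)\J(g)+\tau\big(\J(F)+7\eps\big)
\]
for every admissible $F$. Taking $F=0$ and using $\J(0)\le1$ shows that $\J\le4$ is maintained. After $I$ steps, $\J(g)\le\J(F)+8\eps$.

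\emph{Cost.} Give each use of Theorem~\ref{thm:list}, and each batch of estimates, failure probability $1/(100I(A+1))$, with fresh random numbers. Each listed frequency contributes at most $(d|\Gamma|+1)^q$ points to $\Xi$. The total cost is thus polynomial in $A$, $R$, $\Lambda$, $1/\eps$ and $(d|\Gamma|+1)^q$. Each of these is at most $\exp(C\log^2(dR\Lambda_0/\eps))$.
\end{proof}

\subsection{Regularization by shallow networks}

To keep $d$ out of the quasi-polynomial term, we first discard most of the variables. We use the noisy influences familiar from Boolean analysis \cite{OD}. For $S\subset\{1,\dots,d\}$, let $E_S$ denote integration over the variables outside $S$.

\begin{lemma}\label{lem:junta}
Let $f\in\B$, $|u|\le1$ and $\|u-f\|\le\delta\le\frac12$, with $u$ real. With $O(d\log(2d)\delta^{-8})$ evaluations of $u$, and $O(d)$ operations per evaluation, one can find a set $X$ of at most $32\delta^{-6}$ variables such that $\|f-E_Xf\|\le(k+3)\delta$ with probability at least $0.99$.
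\end{lemma}

\begin{proof}
With $\mu$ from \eqref{eq:rep}, put $\pi_j=\int|w_j|\di|\mu|$. Then $\sum_j\pi_j\le1$ and $|\partial_jf|\le k\pi_j$. Let $K=\lceil\delta^{-2}\rceil$, and let $X^*$ index the $\min\{K,d\}$ largest $\pi_j$. Poincar\'e's inequality gives
\[
\|f-E_{X^*}f\|^2\le k^2\sum_{j\notin X^*}\pi_j^2\le k^2\delta^2 .
\]

Let $u=\sum_Su_S$ be the orthogonal ANOVA decomposition, so that $E_Tu=\sum_{S\subset T}u_S$. With $\rho=1-1/(2K)$, define
\[
\iota_j=\sum_{S\ni j}\rho^{|S|-1}\|u_S\|^2 .
\]
Since $|S|\rho^{|S|-1}\le1/(1-\rho)$, we have $\sum_j\iota_j\le2K$. Let $x$ be uniform. Obtain $x'$ by resampling each coordinate other than $j$ independently with probability $1-\rho$, and obtain $x''$ from $x'$ by resampling coordinate $j$. Then $\iota_j=\EE[u(x)(u(x')-u(x''))]$.

Put $\theta=\delta^2/K$. By Hoeffding's inequality, the stated number of evaluations gives all $\iota_j$ within $\theta/4$, with probability at least $0.99$. Let $X$ consist of the indices whose estimate is at least $\theta/2$. On this event $|X|\le8K/\theta\le32\delta^{-6}$, and $\iota_j\le\theta$ outside $X$. If the size bound fails, we return the empty set. Since $\rho^K\ge\frac12$,
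\[
\|(E_{X^*}-E_{X^*\cap X})u\|^2\le2\sum_{j\in X^*\setminus X}\iota_j\le2\delta^2 .
\]
The operator $E_{X^*}-E_{X^*\cap X}$ is an orthogonal projection. Hence $\|f-E_Xf\|\le\|f-E_{X^*\cap X}f\|\le(k+1+\sqrt2)\delta$.
\end{proof}

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ there are constants $C,c>0$ and a randomized algorithm, in the model of Section~\ref{se:overview}, with the following properties. Let $d\ge1$, $0<\delta\le\frac12$, $f\in\B$ and $\|f-f^\delta\|\le\delta$.
\begin{enumerate}
\item[(a)] The algorithm makes at most $d\log(2d)\,\delta^{-C}$ evaluations of $f^\delta$ and at most
\[
d^2\log(2d)\,\delta^{-C}+\delta^{-C\log(1/\delta)}
\]
operations. It returns a network $g$ of the form \eqref{eq:net} with $n\le\delta^{-C\log(1/\delta)}$.
\item[(b)] With probability at least $0.9$, we have $\|f-g\|_{H^m}\le C\delta^{1-m/s}$ for all $0\le m\le k$.
\item[(c)] For each $0\le m\le k$, no method of any cost has $H^m$ error below $c\,\delta^{1-m/s}$ with probability above $\frac12$ for all such $f$ and $f^\delta$.
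\end{enumerate}
\end{theorem}

\begin{proof}
Clip $f^\delta$ to $[-1,1]$, and put $h=\delta^{1/s}$ and $R=1/h$.

\emph{Step 1: fewer variables.} Compute $X$ by Lemma~\ref{lem:junta}, adding one variable if it is empty. Let $d'=|X|$ and $f'=E_Xf$. Freezing the variables outside $X$ moves their contribution into the bias and does not increase $\|w\|_1+|b|$. Hence $f'\in\B$. Corollary~\ref{cor:stab}, applied to $(f-f')/2$ and the zero function, gives
\begin{equation}\label{eq:junta}
\|f-f'\|_{H^m}\le C\delta^{1-m/s}.
\end{equation}
Freeze the variables outside $X$ in $f^\delta$ at one uniformly chosen point, and call the resulting function $u$. The mean of $\|u-f'\|^2$ is $\|f^\delta-f'\|^2\le(k+4)^2\delta^2$. So $\|u-f'\|\le C\delta$ with probability at least $0.99$.

From now on we work on $(0,1)^{d'}$, where $d'\le32\delta^{-6}$. A function of the variables in $X$ has the same Sobolev norms on both cubes. Let $f'_h$ be the approximant of $f'$ from Lemma~\ref{lem:band}. Then $\|u-f'_h\|\le C\delta$.

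\emph{Step 2: an explicit copy of the data.} Apply Lemma~\ref{lem:compress} to $u$ with $\eps=\delta^2$, $\beta=0.01$ and $N=\lceil d'R/\delta^2\rceil$. By \eqref{eq:step}, $|\langle u-\Pi u,f'_h\rangle|\le2C_0\delta^2$. Thus
\[
\|u-\Pi u\|^2=\langle u-\Pi u,u\rangle\le2C_0\delta^2+C\delta\|u-\Pi u\|,
\]
which gives $\|u-\Pi u\|\le C\delta$. Let $u'$ be the real part of $t$, clipped to $[-1,1]$. Then $\|u'-f'\|\le C\delta$. The function $u'$ can be evaluated at cost $\delta^{-C}$ without further access to $f^\delta$.

\emph{Step 3: regularization.} Apply Proposition~\ref{prop:greedy} to $u'$ with $\Lambda_0=C_0$ and $\eps=\delta^2$. Here $\mathsf T\le\delta^{-C\log(1/\delta)}$. Since $h^{2\ell-1}=\delta^2$, we have $\J(f'_h)\le C\delta^2$. The real part $g_0$ of the output therefore satisfies
\[
\|g_0-f'\|\le C\delta,\qquad\|g_0\|_{H^\ell}\le C\delta h^{-\ell}=Ch^{-1/2}.
\]
By Corollary~\ref{cor:stab}, $\|g_0-f'\|_{H^m}\le C\delta^{1-m/s}$.

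\emph{Step 4: from waves to neurons.} The function $g_0$ is a sum of at most $\mathsf T$ terms $|c_\zeta|\psi(\zeta\cdot x)$, where each $\psi$ is a shifted cosine and $|\zeta\cdot x|\le Z:=d'R$. On $[-Z,Z]$, replace $\psi^{(k)}$ by its piecewise constant interpolant on a mesh of size $\kappa$. Integrate $k$ times, keeping the initial values at $-Z$. This gives a spline $\psi_\kappa$ with $\|\psi-\psi_\kappa\|_{W^{k,\infty}}\le CZ^k\kappa$.

The spline is a polynomial of degree at most $k$ plus a combination of the functions $\sigma_k(z-z_i)$ at the knots $z_i$. On $[-Z,Z]$, the polynomial is itself a combination of $\sigma_k(z+Z+i)$, $0\le i\le k$. So $\psi_\kappa(\zeta\cdot x)$ is a network \eqref{eq:net} with at most $CZ/\kappa$ neurons, and
\[
\|(\psi-\psi_\kappa)(\zeta\cdot x)\|_{H^k}\le CZ^{2k}\kappa .
\]
Taking $\kappa=\delta/(\mathsf TZ^{2k})$ and summing gives a network $g$ with $\|g-g_0\|_{H^k}\le C\delta$. Its width and the cost of constructing it are at most $\delta^{-C\log(1/\delta)}$.

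Only Steps 1 and 2 evaluate $f^\delta$, and the four failure probabilities sum to at most $0.04$. Together with \eqref{eq:junta}, this proves (a) and (b).

\emph{Optimality.} Fix a nonzero $\phi\in C_c^\infty(0,1)$, and let $F(x)=c_1h^k\phi(x_1/h)$. Taylor's formula gives
\[
F(x)=\frac{c_1}{k!\,h}\int_0^h\phi^{(k+1)}(z/h)\,\sigma_k(x_1-z)\di z .
\]
For small $c_1=c_1(k)>0$, we therefore have $\pm F\in\B$ and $\|F\|\le h^s=\delta$. Also $\|F\|_{H^m}\ge ch^{s-m}$. The zero function is admissible data for both $F$ and $-F$, and no output is at distance less than $\|F\|_{H^m}$ from both. This proves (c).
\end{proof}

\subsection{Regularization with the extended Barron norm penalty}

We return to \eqref{eq:tik}. For a target of unit norm and $n\to\infty$, the parameter rule of \cite{LL} gives $\lambda=\delta^2$. In the next theorem, the infimum is over networks of all widths, and the data are given by an oracle that returns $f^\delta(x)$ at rational $x$ to any requested number of digits.

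\begin{theorem}\label{thm:hard}
Let $k\ge2$, and let $T$ be nondecreasing. Suppose that a randomized Turing machine runs in time $T(d/\delta)$ and has the following property. Whenever \eqref{eq:noise} holds for some $f\in\B$, it returns with probability at least $\frac23$ a network $g$ with rational parameters and
\[
J_{\delta^2}(g)\le\inf J_{\delta^2}+\delta^6 .
\]
Then the clique number of a graph with $r$ vertices can be computed, with probability at least $\frac23$, in time polynomial in $r$ and $T(Cr^3)$. In particular, $T$ cannot be quasi-polynomial unless every problem in NP has a randomized quasi-polynomial algorithm.
\end{theorem}

\begin{proof}
We encode the clique number in the largest correlation of a polynomial with a neuron, and we compute this correlation by iterated Tikhonov regularization.

Let the graph have a nonempty edge set $\mathcal G$ and clique number $\omega$. Put $d=r+k-2$ and
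\[
\Theta(w)=\frac{k^k}2\Big(\sum_{\{i,j\}\in\mathcal G}w_iw_j\Big)\prod_{j>r}w_j,\qquad
p(x)=\frac{12^k}{k!}\,\Theta\big(x_1-\tfrac12,\dots,x_d-\tfrac12\big).
\]
The Motzkin--Straus theorem \cite{MS} states that $\sum_{\mathcal G}w_iw_j$ has maximum $\frac12(1-1/\omega)$ on the standard simplex of $\R^r$. Together with the inequality of arithmetic and geometric means, it gives
\[
\theta:=\max\{\Theta(w):w\ge0,\ \|w\|_1\le1\}=1-1/\omega\ge\tfrac12 .
\]
Let $w^*$ be a maximizer. For a set $S$ of $k$ variables, integration by parts in each of them gives
\[
\int_\Omega\sigma_k(w\cdot x+b)\prod_{j\in S}(x_j-\tfrac12)\di x
=k!\prod_{j\in S}w_j\int_{\Omega\cap\{w\cdot x+b>0\}}\prod_{j\in S}\frac{x_j(1-x_j)}2\di x .
\]
Hence $|\langle p,\sigma_k(w\cdot x+b)\rangle|\le\Theta(|w_1|,\dots,|w_d|)$, with equality when $w\ge0$ and $b=0$.

For a network $g$, let $\hat\theta(g)$ be the largest value of $\Theta(|w_1|,\dots,|w_d|)/(\|w\|_1+|b|)^k$ over its neurons with $(w,b)\neq0$, or $0$ if there are none. This number is computable from the parameters, and $\hat\theta(g)\le\theta$. Define $\Psi(g)=\frac12\langle p,g\rangle-\Pen(g)^2$. Then
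\begin{equation}\label{eq:psi}
\Psi(g)\le\tfrac12\hat\theta(g)\Pen(g)-\Pen(g)^2\le\hat\theta(g)^2/16 .
\end{equation}
The maximum $\theta^2/16$ of $\Psi$ is attained at $g^*=\frac\theta4\sigma_k(w^*\cdot x)$.

Let $\delta=1/(C_1r^2)$ with a large integer $C_1=C_1(k)$. Start from $g_0=0$. Given $g_i$ with $\Pen(g_i)\le1$, run the machine on
\[
f^\delta=g_i+\delta^2p/4 .
\]
Since $|p|\le Cr^2$, these data are within $\delta$ of $g_i\in\B$ at every point. As $\inf J_{\delta^2}\le2\delta^2$, a successful output has $\Pen\le2$. Repeat the run $O(\log(1/\delta))$ times and discard the outputs with $\Pen>2$. Estimate $J_{\delta^2}$ for the others within $\delta^6$ by sampling on a fine rational grid. This takes polynomial time, because the integrands are bounded and have polynomially bounded Lipschitz constants. Let $g_{i+1}$ be the output with the smallest estimate. With probability at least $1-\delta^6$, it minimizes $J_{\delta^2}$ within $3\delta^6$.

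Up to an additive constant, $J_{\delta^2}(g)=\|g-g_i\|^2-\delta^2\Psi(g)$. Compare $g_{i+1}$ with the concatenated network $(1-\tau)g_i+\tau g^*$, where $\tau=\delta^3$. The functional $\Psi$ is concave along such combinations, and $\|g^*-g_i\|\le2$. So the gaps $\Delta_i=\theta^2/16-\Psi(g_i)$ satisfy
\[
\Delta_{i+1}\le(1-\tau)\Delta_i+\delta^{-2}(4\tau^2+3\delta^6)=(1-\tau)\Delta_i+7\delta\tau .
\]
Thus $\Delta_{i+1}\le(1-\tau)^{i+1}/16+7\delta\le\frac12$. Hence $\Psi(g_{i+1})\ge-\frac12$, and \eqref{eq:psi} forces $\Pen(g_{i+1})\le1$. The iteration can therefore continue.

After $I=\delta^{-4}$ steps we have $\Delta_I\le8\delta$, with probability at least $1-\delta^2$. By \eqref{eq:psi}, $\theta^2-\hat\theta(g_I)^2\le128\delta$. Therefore $0\le\theta-\hat\theta(g_I)\le256\delta<r^{-2}$. The possible values of $1-1/\omega$ are more than $r^{-2}$ apart, so $\hat\theta(g_I)$ determines $\omega$. Each $g_i$ has description length at most $T(d/\delta)\le T(Cr^3)$, so all oracle calls can be answered within the stated time.
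\end{proof}

\subsection{Discussion of the above bounds}

\begin{enumerate}
\item The number of neurons in Theorem~\ref{thm:main} does not depend on $d$. The total cost is polynomial in $d$ whenever $\delta\ge\exp(-\sqrt{\log d})$.

\item The variation norm in \cite{LL} uses neurons with $\|w\|_2=1$ and $|b|\le\sqrt d$. Its unit ball lies in $(2\sqrt d)^k\B$. After rescaling, Theorem~\ref{thm:main} gives for this ball the error $Cd^{km/(2k+1)}\delta^{1-m/s}$, with cost and width at most $\exp(C\log^2(d/\delta))$.

\item Speed is bought with width. In the bound of \cite{LL}, about $\delta^{-2}$ neurons balance the noise, and the minimizer has a bounded penalty. Our network may have quasi-polynomial width, and we do not bound its penalty by a constant. This is consistent with Theorem~\ref{thm:hard}, which concerns near-minimizers of $J_{\delta^2}$ only.

\item The frequencies are located in polynomial time. The superpolynomial cost comes solely from the number of terms in Lemma~\ref{lem:expand} and from the search over them.
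\end{enumerate}

\section{Conclusion}

When the noisy data can be evaluated at chosen points, an extended Barron function and its derivatives up to order $k$ can be recovered to optimal order by a shallow network. In the real-number model, the cost is polynomial in the dimension plus a term that is quasi-polynomial in the inverse noise level. For $k\ge2$, accurate minimization of the Barron-penalized Tikhonov functional is nevertheless NP-hard under randomized reductions.

The main question left open is whether polynomial cost, or at least polynomial width at quasi-polynomial cost, can be achieved with a shallow output. It would also be of interest to prove Theorem~\ref{thm:hard} for $k=1$, and to treat domains that lack the product structure of the cube.

\end{document}
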